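# Genealogical limits on the model-free localization of causal variants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Knockoff methods for genetic mapping control the false discovery rate under any genetic architecture, provided that the distribution of the genotypes is known. We ask what they could discover if it truly were. For the offspring of any finite population, we prove that the expected number of blocks altered by an exact knockoff is bounded independently of the resolution and of the number $p$ of variants. Under the coalescent with recombination, the bound does not even grow with the length of the chromosome. Consequently, every procedure that is valid for all traits in a given population needs order $p$ subjects to localize single variants. This barrier disappears if the error rate is also averaged over the history of the population. Knockoffs obtained by redrawing mutations on the genealogy control that rate in finite samples, and they find almost all of $s$ causal variants with $n\gg s\log^2p$ subjects.

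## I. INTRODUCTION

A genome-wide association study must separate the variants that affect a trait from those that are only in linkage disequilibrium (LD) with them. *KnockoffZoom*, introduced by Sesia, Katsevich, Bates, Candès and Sabatti,[1] does so by comparing blocks of single-nucleotide polymorphisms (SNPs) with synthetic controls called knockoffs.[2–4] Its control of the false discovery rate (FDR) holds for every trait if the subjects are independent draws from a known genotype distribution $P_X$. In practice, $P_X$ is replaced by a hidden Markov model (HMM) with 50 haplotype motifs. The authors observe that too few motifs endanger validity, while too many may reduce power through over-fitting. This leaves open what would happen if there were no estimation error at all. How much power remains when the knockoffs are exact for the population that produced the data?

Earlier work does not appear to address this question. More refined HMMs account for ancestry and relatedness,[5] but they remain approximations. The digital twin test derives its validity from meiosis itself, but it uses parental genotypes.[6] Analyses of the power of knockoffs have concentrated on Gaussian designs.[7,8] The general impossibility results that we know concern fixed-design knockoffs under spectral conditions,[9] or testing with an unknown covariate distribution.[10] The loss of power caused by tightly linked SNPs is well recognized, and grouping them is the usual remedy.[1,11]

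We identify a different obstacle. Under the true $P_X$, the rest of the genome predicts almost every block, because few recombinations and mutations separate a genome from its closest relatives. We bound the total remaining uncertainty, and deduce a lower bound on the sample size of every valid procedure. We then show that the same hypotheses can be tested with exponentially fewer subjects if the mutations that created the variants are treated as random.

Several ingredients are borrowed. Our first bound adapts the weighted majority argument from online prediction.[12] Imitating an alternative through the conditioning variables is an idea of Shah and Peters.[10] Generating knockoffs from a posterior draw of a latent variable is a known recipe,[4,13,14] which we apply to the whole sample at once. Simulating mutations on a tree is also an established way to calibrate association tests in bacteria.[15] The contributions here are the bounds for real populations, their consequence for arbitrary procedures, and the separation between the two guarantees.

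## II. RESULTS

### A. Exact knockoffs in a real population

Consider a random child of any population of $N$ individuals, with $N_c$ chromosomes. Suppose that there are on average $\ell$ crossovers per meiosis and $u$ new mutations per child at the typed SNPs. For every partition into contiguous blocks, an exact knockoff of this child alters on average at most

$$4\log N+3(N_c+1)+11(\ell+u)$$

blocks (Proposition 1). No assumption is made about demography, selection or the genetic map.

With $N=10^8$, $N_c=22$, $\ell=35$ and $u\le0.1$, this number is below 530. For the 591,513 SNPs and 350,119 subjects analyzed with *KnockoffZoom*, an exact single-SNP knockoff would thus differ from the average SNP in fewer than 314 subjects. At the coarsest resolution of that study, it would leave more than 95% of the 11,831 blocks intact. For comparison, the knockoffs actually used at that resolution have a mean $r^2$ of 0.231 with the genotypes.[1]

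Passing to an infinite population does not help. Under the coalescent with recombination, with fixed rates per SNP, the expected number of altered blocks stays bounded as the chromosome grows (Proposition 2).

### B. Consequences for any procedure

Let $B$ be such a bound, and suppose that there are $L$ blocks. For an additive trait with fixed total signal, the knockoff filter makes $O(1+nB/L)$ discoveries on average, whichever exact knockoffs and statistics it uses (Proposition 3). The effective sample size is therefore at most of order $nB/L$.

Other methods face a similar limit. Replace each causal SNP by its best prediction from the non-causal blocks. This defines an *impostor* trait, for which all of the original causal blocks are null. If $nB/L$ is small, the two traits produce almost the same data, and every discovery is false for one of them. In that regime, a method that reliably makes discoveries on the additive trait at FDR level $q$ has FDR at least about $1-q$ on the impostor. This includes knockoffs built from a fitted HMM.

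### C. Genealogical knockoffs

The impostor is tailored to the LD that happens to exist in the population. A biological mechanism, on the other hand, can be regarded as fixed before neutral mutations fall on the genealogy. This suggests averaging the FDR over the history of the population, while still allowing any map from genotypes to phenotypes.

Accordingly, we sample the genealogy from its posterior distribution and place fresh mutations on it (Algorithm 1). One mutation changes all of its descendants together, so these knockoffs escape the bounds above. A single knockoff matrix controls the averaged FDR at each resolution (Proposition 4), and it is powerful at the level of individual SNPs (Proposition 5). Table I summarizes the contrast.

| FDR control for all traits | Procedure | Performance with $s$ causal SNPs |
|---|---|---|
| given the population | filter with exact knockoffs | $O(1+n/p)$ discoveries on average |
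| given the population | any | at least one discovery with probability at most $2q+O(\sqrt{n/p})$ |
| averaged over history | genealogical knockoffs | finds a fraction $1-o(1)$ of them if $n\gg s\log^2p$ |

TABLE I. Single-SNP localization under the coalescent with equally spaced SNPs, for the traits in Online Methods D with $2/q\le s\le p/\log^5p$.

The positive results also hold under the sequential copying model of Li and Stephens,[16] for which the knockoffs can be generated exactly in time $O(pn^2)$.

## III. DISCUSSION

Our results do not contest the theorems behind *KnockoffZoom*. They show that its premise is more costly than it appears. With far fewer subjects than variants, single-SNP power is incompatible with validity for every trait in the given population, and a better estimate of $P_X$ cannot resolve the conflict. One must restrict the traits or change the guarantee.

We do not claim that any reported association is false. Impostor traits may be biologically implausible, and our constants are too generous to rule out the published numbers of discoveries.

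The alternative that we propose has its own limitations. It assumes neutral evolution, a correct genealogical model, and traits that depend on ancestry only through the typed SNPs. For the coalescent, we have no polynomial-time exact posterior sampler, although approximate samplers exist.[17] The sequential model is tractable, but it requires phased haplotypes and depends on their order. We have not tested the method on data.

[1] Sesia, M., Katsevich, E., Bates, S., Candès, E. & Sabatti, C. Multi-resolution localization of causal variants across the genome. *Nat. Commun.* **11**, 1093 (2020). Figures are quoted from the preprint, bioRxiv 631390.

[2] Barber, R. F. & Candès, E. J. Controlling the false discovery rate via knockoffs. *Ann. Stat.* **43**, 2055–2085 (2015).

[3] Candès, E. J., Fan, Y., Janson, L. & Lv, J. Panning for gold: model-X knockoffs for high-dimensional controlled variable selection. *J. R. Stat. Soc. B* **80**, 551–577 (2018).

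[4] Sesia, M., Sabatti, C. & Candès, E. J. Gene hunting with hidden Markov model knockoffs. *Biometrika* **106**, 1–18 (2019).

[5] Sesia, M., Bates, S., Candès, E., Marchini, J. & Sabatti, C. False discovery rate control in genome-wide association studies with population structure. *PNAS* **118** (2021).

[6] Bates, S., Sesia, M., Sabatti, C. & Candès, E. Causal inference in genetic trio studies. *PNAS* **117**, 24117–24126 (2020).

[7] Wang, W. & Janson, L. A power analysis of the conditional randomization test and knockoffs. arXiv:2010.02304 (2020).

[8] Spector, A. & Janson, L. Powerful knockoffs via minimizing reconstructability. *Ann. Stat.* **50**, 252–276 (2022).

[9] Li, X. & Fithian, W. Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388 (2021).

[10] Shah, R. D. & Peters, J. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Stat.* **48**, 1514–1538 (2020).

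[11] Sesia, M., Sabatti, C. & Candès, E. J. Rejoinder: Gene hunting with hidden Markov model knockoffs. *Biometrika* **106**, 35–45 (2019).

[12] Littlestone, N. & Warmuth, M. K. The weighted majority algorithm. *Inf. Comput.* **108**, 212–261 (1994).

[13] Rosenblatt, J. D., Ritov, Y. & Goeman, J. J. Discussion of Gene hunting with hidden Markov model knockoffs. *Biometrika* **106**, 29–33 (2019).

[14] Gimenez, J. R., Ghorbani, A. & Zou, J. Knockoffs for the mass: new feature importance statistics with false discovery guarantees. *AISTATS* (2019).

[15] Collins, C. & Didelot, X. A phylogenetic method to perform genome-wide association studies in microbes that accounts for population structure and recombination. *PLoS Comput. Biol.* **14**, e1005958 (2018).

[16] Li, N. & Stephens, M. Modeling linkage disequilibrium and identifying recombination hotspots using single-nucleotide polymorphism data. *Genetics* **165**, 2213–2233 (2003).

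[17] Rasmussen, M. D., Hubisz, M. J., Gronau, I. & Siepel, A. Genome-wide inference of ancestral recombination graphs. *PLoS Genet.* **10**, e1004342 (2014).

[18] Hudson, R. R. Properties of a neutral allele model with intragenic recombination. *Theor. Popul. Biol.* **23**, 183–201 (1983).

[19] Griffiths, R. C., Jenkins, P. A. & Lessard, S. A coalescent dual process for a Wright–Fisher diffusion with recombination and its application to haplotype partitioning. *Theor. Popul. Biol.* **112**, 126–138 (2016).

[20] Donnelly, P. & Tavaré, S. The ages of alleles and a coalescent. *Adv. Appl. Probab.* **18**, 1–19 (1986).

[21] Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* **58**, 13–30 (1963).

## ONLINE METHODS

### A. Hypotheses and error rates

The genotypes $X\in\{0,1,2\}^p$ of a subject are partitioned into $L$ fixed contiguous blocks $X^1,\dots,X^L$. We write $X^{\mathcal B}$ for the blocks in a set $\mathcal B$, and $X^{-\mathcal B}$ for the others. Bold symbols collect the data of $n$ subjects. Logarithms are natural unless indicated, while $H$ and $I$ denote entropy and mutual information.

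A *trait* is a kernel $P_{Y|X}$, applied independently to each subject. A block is *null* if this kernel does not depend on it. This implies the conditional independence hypothesis of *KnockoffZoom*, so our lower bounds also apply to that hypothesis. The two notions coincide when $P_X$ has full support, as it almost surely does under the coalescent (see the proof of Lemma 2).

The FDR of a reported set $\hat S$ is the expected value of the number of null blocks in $\hat S$ divided by $\max(1,|\hat S|)$. Control *given the population* means that the FDR is at most $q\in(0,1)$ for every trait, when the subjects are independent draws from the realized $P_X$. Control *averaged over history* means that it is at most $q$ for every fixed trait, with the expectation taken over the whole process that generates $\mathbf X$.

### B. The knockoff filter

A knockoff matrix $\tilde{\mathbf X}$ is generated from the genetic data without reference to the trait. We call it *exact* if, given $P_X$, the law of $(\mathbf X,\tilde{\mathbf X})$ is invariant under swapping any block with its copy. The statistics $W_1,\dots,W_L$ are functions of $(\mathbf X,\tilde{\mathbf X},\mathbf Y)$, and swapping block $g$ must negate $W_g$ and preserve the others. The filter reports $\{g:W_g\ge t\}$ for the smallest nonzero $t\in\{|W_1|,\dots,|W_L|\}$ such that

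$$1+|\{g:W_g\le-t\}|\le q\,|\{g:W_g\ge t\}|. \tag{1}$$

It reports nothing if there is no such $t$. Its FDR is at most $q$ whenever the law of $(\mathbf X,\tilde{\mathbf X},\mathbf Y)$ is invariant under swaps of null blocks.[2,3]

### C. Population models

*1. Finite population.* There are $N$ individuals with arbitrary fixed haplotypes on $N_c$ chromosomes. A subject is the child of a random pair, each of whom transmits a mosaic of their two strands. The expected total number of crossovers in the two meioses is $2\ell$. The expected number of SNPs changed by mutation is $u$. All distributions are otherwise arbitrary.

*2. Coalescent.*[18] Going back in time, each pair of lineages merges at rate 1, and each lineage recombines between SNPs $j$ and $j+1$ at rate $\rho_j/2$. Given the resulting genealogy $\Gamma$, the SNPs are independent. At each SNP, the root allele is a fair coin, and mutations at rate $\theta/2>0$ replace the allele by a new fair coin. A genotype is the sum of two haplotypes. We use three standard facts.

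* **(C1)** The samples are exchangeable and consistent, so the haplotypes are independent draws from a random distribution $\Pi$, which determines $P_X$. Any subset of the SNPs follows the same model, with the intervening recombination rates added.
* **(C2)** The law of $\Pi$ is stationary for the Wright–Fisher diffusion.[19] Thus $\mathbb E[\mathcal Lf(\Pi)]=0$ for smooth $f$, where
$$\mathcal L=\tfrac12\sum_{x,y}\Pi(x)\big(\delta_{xy}-\Pi(y)\big)\partial_x\partial_y+\sum_x\Delta_x\partial_x,$$
$$\Delta_x=\frac\theta4\sum_{x'\sim x}\big(\Pi(x')-\Pi(x)\big)+\sum_j\frac{\rho_j}2\big(\Pi(x_{\le j})\Pi(x_{>j})-\Pi(x)\big).$$
Above, $x'\sim x$ means that the haplotypes differ at one SNP, and $\Pi(x_{\le j})$, $\Pi(x_{>j})$ are marginals.
* **(C3)** Let events occur at rate $\lambda/2$ on each lineage. Put two haplotypes in the same *family* if their lineages merge before either meets an event. Then the limiting frequency of the family of a given haplotype is $\mathrm{Beta}(1,\lambda)$.[20]

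*3. Sequential copying.*[16] The first haplotype consists of fair coins. Haplotype $k+1$ copies the previous ones along an independent path in $\{1,\dots,k\}$. The path starts uniformly, and between adjacent SNPs it is redrawn uniformly with probability $1-e^{-\rho/k}$. Each copied allele is replaced by a fair coin with probability $\mu_k=\theta/(k+\theta)$. The $2n$ haplotypes are paired uniformly at random. The ordered haplotypes and their pairing are observed, and $\Gamma$ denotes the collection of paths.

### D. Test traits

Fix one SNP $j(g)$ in each block. Independently of the genetic data, draw a uniformly random set $S$ of $s\le L/2$ blocks, and coefficients $\beta_g=\pm b/\sqrt s$ with independent fair signs, where $b>0$. The *test trait* and its *impostor* are

$$Y=\sum_{g\in S}\beta_gX_{j(g)}+\varepsilon,\qquad Y'=\sum_{g\in S}\beta_g\,\mathbb E\big[X_{j(g)}\mid X^{-S}\big]+\varepsilon,$$

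where $\varepsilon\sim\mathcal N(0,1)$ and the conditional expectation is computed under $P_X$. Probabilities involving these traits include the draw of $(S,\beta)$, and that of $P_X$ when it is random.

# Supplementary Material

## S1. THE AMBIGUITY OF A GENOME

**Definition 1** (Ambiguity). *For a random variable $V$ with finitely many values and any random element $F$, let*

$$a(V\mid F)=\mathbb E\min\Big\{1,\;2-2\max_v\mathbb P[V=v\mid F]\Big\}.$$

*For a set $\mathcal B$ of blocks, let $A(\mathcal B)=\sum_{g\in\mathcal B}a(X^g\mid X^{\mathcal B\setminus\{g\}})$, computed under $P_X$. Write $A$ when $\mathcal B$ contains all blocks.*

**Lemma 1.** *(i) The largest value of $\mathbb P[V\ne V']$, over all $V'$ exchangeable with $V$ given $F$, is $a(V\mid F)$.*

*(ii) Additional conditioning cannot increase the ambiguity.*

*(iii) If $U$ is discrete and $\hat V$ is a function of $(U,F)$, then, for $0<\zeta<1$,*

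$$a(V\mid F)\log\frac2{1+\zeta}\le I(U;V\mid F)+\mathbb P[\hat V\ne V]\log\frac1\zeta .$$

*In particular, $a(V\mid F)\log2\le H(V\mid F)$.*

For an exact knockoff, $X^g$ and $\tilde X^g$ are exchangeable given $X^{-g}$. Therefore, given $P_X$, every subject satisfies

$$\sum_{g=1}^L\mathbb P[X^g\ne\tilde X^g]\le A. \tag{S1}$$

**Proposition 1.** *In the finite population model, every set $\mathcal B$ of blocks satisfies*

$$A(\mathcal B)\le4\log N+3(N_c+1)+11(\ell+u).$$

Each term is needed, up to its constant. Indeed, $k$ SNPs can be made independent and balanced with $2^k$ homozygous parents, with $k$ chromosomes, or with $O(k)$ crossovers or mutations. An independent copy is then an exact knockoff.

**Proposition 2.** *Consider the coalescent with $\theta\le3$ and any recombination map. Set $\lambda=\theta p+\sum_j\rho_j$ and $\kappa=(1+\lambda)/(\theta p)$. For every partition,*

$$\mathbb E[A]\le4\log_2(46\kappa).$$

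*For the partition into single SNPs, we also have $\mathbb E[A]\ge3/(32\kappa)$.*

With fixed $\theta$ and $\rho_j=\rho$, the ratio $\kappa$ is bounded, so the mean ambiguity of a SNP has exact order $1/p$. By (C1), $\mathbb E[A(\mathcal B)]$ is also bounded uniformly over the sets of more than $p/2$ SNPs.

## S2. LIMITS GIVEN THE POPULATION

**Proposition 3.** *Let the subjects be independent draws from $P_X$, which may be random. Suppose that $\mathbb E[A(\mathcal B)]\le B$ whenever $|\mathcal B|>L/2$.*

*(a) Consider any procedure, possibly randomized and with knowledge of $P_X$. Let $\mathrm{FDR}$ and $\mathrm{FDR}'$ be its error rates on the test trait and on the impostor. On the test trait,*

$$\mathbb P[\hat S\ne\emptyset]\le\mathrm{FDR}+\mathrm{FDR}'+b\sqrt{nB/L}.$$

*If the procedure controls the FDR given the population, this is at most $2q+b\sqrt{nB/L}$.*

*(b) On the test trait, the filter with any exact knockoffs and any statistics satisfies*

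$$\mathbb E|\hat S|\le\frac{\log4+nb^2B/L}{c_q},\qquad c_q=\log\frac2{1+q}+q\log\frac{2q}{1+q}>0 .$$

Propositions 2 and 3 give the first two rows of Table I, for $\theta\le3$.

## S3. GENEALOGICAL KNOCKOFFS

**Algorithm 1** Knockoffs for the whole sample

1. Sample a genealogy $\Gamma'$ from the conditional law of $\Gamma$ given the genetic data.
2. Generate new haplotypes from the model given $\Gamma'$, with fresh randomness.
3. Add them in the original pairs to obtain $\tilde{\mathbf X}$.

In the sequential model, each knockoff haplotype copies the earlier *knockoff* haplotypes along the sampled path.

**Proposition 4.** *Under the coalescent or the sequential model, the filter with Algorithm 1 controls the FDR averaged over history, for every $n$, every partition and every choice of statistics. Under the sequential model, Algorithm 1 can be run exactly in $O(pn^2)$ operations.*

To analyze the power, we use single-SNP blocks and a simple statistic. Let $T_j$ and $\tilde T_j$ be the absolute sample covariances of $Y$ with $X_j$ and $\tilde X_j$. Set $M_j=\max(T_j,\tilde T_j)$ and $w=\lceil\log^4p\rceil$, and define

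$$W_j=M_j\,\mathrm{sign}(T_j-\tilde T_j)\,\mathbb 1\big[M_j>M_k\text{ whenever }0<|k-j|\le w\big]. \tag{S2}$$

**Proposition 5.** *Consider the coalescent with $\rho_j=\rho$, or the sequential model. Fix $\theta,\rho,b>0$ and $q$. Let $p\to\infty$, with $2/q\le s\le p/\log^5p$ and $n/(s\log^2p)\to\infty$. On the test trait, the filter with Algorithm 1 and the statistics in (S2) satisfies $|\hat S\cap S|/s\to1$ in probability.*

The proof rests on the following description of LD. Here $\hat\Sigma$ is the sample covariance, normalized by $1/n$.

**Lemma 2.** *In either model of Proposition 5, let $z,z'$ be distinct columns of $[\mathbf X,\tilde{\mathbf X}]$ whose SNPs are $d\ge0$ positions apart. Their joint law depends only on $n$, $d$, $\theta$ and $\rho$. Moreover:*

*(i) $\mathbb P[|\hat\Sigma(z,z')|\ge x]\le Ce^{-c\min(n,d)x^2}$ for all $x>0$, where $c,C>0$ depend only on $\theta,\rho$;*

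*(ii) for fixed $d$, $\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathbb P[\hat\Sigma(z,z)-|\hat\Sigma(z,z')|\le\eta]=0$.*

## S4. MATHEMATICAL PROOFS

*Proof of Lemma 1.* (i) Condition on $F$, and let $v^*$ be a most likely value, with probability $\pi^*$. If $V\ne V'$, one of them differs from $v^*$, which has probability at most $2-2\pi^*$. To attain the bound, cut a circle of unit length into arcs whose lengths are the probabilities of the values. Draw a uniform point in the arc of $V$, and let $V'$ label the antipodal point. This pair is exchangeable, and the labels agree with probability $\max(0,2\pi^*-1)$.

(ii) The integrand in Definition 1 is concave in the conditional law, so Jensen's inequality applies.

(iii) Generate $V'$ as above, independently of $U$ given $(V,F)$, and let $O$ be the unordered set $\{V,V'\}$. Given $(O,F)$, the variable $V$ is uniform on $O$. Writing $a=a(V\mid F)$,

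$$I(U;V\mid F)=I(U;V,O\mid F)\ge I(U;V\mid O,F)=a\log2-H(V\mid U,O,F).$$

When $|O|=2$, give weight $1/(1+\zeta)$ to $\hat V$ and weight $\zeta/(1+\zeta)$ to every other value. The weights on $O$ sum to at most one, so Gibbs' inequality gives

$$H(V\mid U,O,F)\le a\log(1+\zeta)+\mathbb P[\hat V\ne V]\log(1/\zeta).$$

This proves the inequality. For the last claim, take $U=\hat V=V$ and let $\zeta\to0$. □

*Proof of Proposition 1.* Discard the SNPs outside $\mathcal B$ and read the others from left to right. Let $Z_j\in\{0,1\}^2$ indicate the parental strands transmitted at SNP $j$. We construct a predictor that knows the parents and maintains a guess $v$ of $Z_j$. At the first retained SNP of each chromosome, $v$ is set to the true value. At each SNP, the predictor outputs the genotype implied by $v$. After an error, it is told to flip one coordinate of $v$. This is a wrong coordinate if there is one, and the first coordinate otherwise.

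Consider the Hamming distance between $v$ and $Z_j$. A crossover raises it by at most one. An error with $v\ne Z_j$ lowers it by one. An error with $v=Z_j$ requires a mutation and raises it by one. Hence, the total number $M$ of errors is at most the number of crossovers plus twice the number of mutations. This gives $\mathbb E[M]\le2(\ell+u)$.

Let $U$ record the parents, the initial strands, and the list of $M$ instructions. Crucially, it does not record the positions of the errors. Encoding the list with two symbols and a terminator gives

$$H(U)\le2\log N+N_c\log4+(\mathbb E[M]+1)\log3 .$$

The state of the predictor at the start of block $g$ is determined by $U$ and the earlier blocks $X^{<g}$, since these reveal the past errors. Let $\hat X^g$ be its output across the block, assuming no further error. If $\hat X^g\ne X^g$, the block contains an error, so $\sum_g\mathbb P[\hat X^g\ne X^g]\le\mathbb E[M]$. The chain rule gives $\sum_gI(U;X^g\mid X^{<g})\le H(U)$. By Lemma 1 with $\zeta=1/5$,

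$$A(\mathcal B)\le\sum_{g\in\mathcal B}a(X^g\mid X^{<g})\le1.96\,H(U)+3.16\,\mathbb E[M].$$

Substituting the bounds on $H(U)$ and $\mathbb E[M]$ completes the proof. □

*Proof of Proposition 2.* Entropies are computed given $\Pi$. The idea is that one third of the SNPs already carries all but a bounded amount of the entropy.

First, we bound the entropy of the whole genome from above. Apply (C3), counting all mutations and recombinations as events. Members of a family have the same haplotype. Thus, if a sampled haplotype $h$ belongs to a family of frequency $V$, then $\Pi(h)\ge V$. With $\psi$ the digamma function and $\gamma$ Euler's constant,

$$\mathbb E[H(X)]\le2\,\mathbb E[-\log\Pi(h)]\le2\,\mathbb E[-\log V]=2\psi(1+\lambda)+2\gamma\le2\log(1+\lambda)+2\gamma. \tag{S3}$$

Next, we bound from below the entropy of a set $J$ of $k$ SNPs. By Jensen's inequality, $\mathbb E[H(X_J)]\ge-\log\phi$, where $\phi$ is the probability that two subjects agree on $J$.

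Let $\tau_j$ be the time of the second merger in the tree of their four haplotypes at SNP $j$. Each $\tau_j$ is distributed as $\tau$, a sum of independent exponential variables with rates 6 and 3. Two leaves take part in no merger before $\tau_j$. With probability $1-e^{-\theta\tau_j}$, at least one of them mutates during that time. Its allele is then a fair coin independent of the other three, so the two genotypes have different parity with probability $1/2$.

The SNPs are independent given $\Gamma$. With $K\sim\mathrm{Binomial}(k,1/2)$, Hölder's inequality yields

$$\phi\le\mathbb E\prod_{j\in J}\frac{1+e^{-\theta\tau_j}}2\le\mathbb E\Big(\frac{1+e^{-\theta\tau}}2\Big)^k=\mathbb E\frac{18}{(6+\theta K)(3+\theta K)}.$$

Since $\theta\le3$, it follows that

$$\phi\le\frac{18}{\theta^2}\,\mathbb E\frac1{(K+2)(K+1)}\le\frac{72}{\theta^2k^2}. \tag{S4}$$

Now suppose that at least $p/3$ SNPs lie outside $\mathcal B$. The chain rule gives $\sum_{g\in\mathcal B}H(X^g\mid X^{-g})\le H(X)-H(X^{-\mathcal B})$. Combining this with Lemma 1, (S3), (S4) and $e^\gamma\sqrt{648}<46$, we obtain

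$$\sum_{g\in\mathcal B}\mathbb E\,a(X^g\mid X^{-g})\le2\log_2(46\kappa). \tag{S5}$$

If no block has more than $2p/3$ SNPs, the blocks can be split into two sets with at least $p/3$ SNPs each. To see this, add blocks in decreasing order of size until $p/3$ is reached. We then apply (S5) to both sets. Otherwise, (S5) covers all blocks except the largest, whose ambiguity is at most one. This proves the upper bound.

For the lower bound, fix $j$ and define families using all events except mutations at $j$, with parameter $\lambda'=\lambda-\theta$. Let $x_f$ and $y_f$ be the population frequencies of the members of family $f$ with alleles 0 and 1 at $j$. Members of a family agree away from $j$. Conditioning on the subject's second haplotype and using Lemma 1(ii),

$$a(X_j\mid X_{-j})\ge a(h_j\mid h_{-j})\ge2\sum_f\min(x_f,y_f)\ge2\sum_f\frac{x_fy_f}{x_f+y_f}.$$

Consider the probability that two, or three, haplotypes lie in one family without all agreeing at $j$. This gives, respectively,

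$$2\,\mathbb E\sum_fx_fy_f=\frac12\Big(\frac1{1+\lambda'}-\frac1{1+\lambda}\Big)=\frac{\theta}{2(1+\lambda')(1+\lambda)},$$

$$3\,\mathbb E\sum_fx_fy_f(x_f+y_f)\le\frac2{(1+\lambda')(2+\lambda')}-\frac2{(1+\lambda)(2+\lambda)}\le\frac{4\theta}{(1+\lambda')^2(1+\lambda)}.$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\,a(X_j\mid X_{-j})\ge\frac{2\big(\mathbb E\sum_fx_fy_f\big)^2}{\mathbb E\sum_fx_fy_f(x_f+y_f)}\ge\frac{3\theta}{32(1+\lambda)}.$$

Summing over $j$ completes the proof. □

*Proof of Proposition 3.* (a) Given $(P_X,S,\beta)$, the Kullback–Leibler divergence between the data under the two traits is

$$\frac n2\,\mathbb E\Big(\sum_{g\in S}\beta_g\big(X_{j(g)}-\mathbb E[X_{j(g)}\mid X^{-S}]\big)\Big)^2 .$$

Averaging over the signs removes the cross terms. A variable in $\{0,1,2\}$ has variance at most 1, and at most four times its probability of differing from any fixed value. Hence, the averaged divergence is at most $nb^2s^{-1}\sum_{g\in S}a(X^g\mid X^{-S})$.

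If $g$ is uniform in $S$, then $S^c\cup\{g\}$ is a uniform set of $L-s+1$ blocks, and $g$ is uniform within it. The expected divergence is therefore at most $nb^2B/(L-s+1)\le2nb^2B/L$. By the inequalities of Pinsker and Jensen, the expected total variation distance is at most $b\sqrt{nB/L}$.

Let $\varphi=|\hat S\cap S|/\max(1,|\hat S|)$. On the test trait, the false discovery proportion equals $\mathbb 1[\hat S\ne\emptyset]-\varphi$. On the impostor, it is at least $\varphi$. The two expectations of $\varphi\in[0,1]$ differ by at most the expected total variation distance, which proves the claim.

(b) Given $(P_X,S,\beta)$, let $Q$ be the law of $(\mathbf X,\tilde{\mathbf X},\mathbf Y)$ obtained by replacing $X_{j(g)}$ with $(X_{j(g)}+\tilde X_{j(g)})/2$ in the test trait. Let $\mathcal D$ be the divergence of the true law from $Q$. Averaging as before, using $(X_j-\tilde X_j)^2\le4$ and (S1),

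$$\mathbb E[\mathcal D]=\frac{b^2}{8L}\sum_{i=1}^n\sum_{g=1}^L\mathbb E\big(\mathbf X_{i,j(g)}-\tilde{\mathbf X}_{i,j(g)}\big)^2\le\frac{nb^2B}{2L}.$$

The law $Q$ is invariant under all block swaps. Under $Q$, the signs of the nonzero statistics are thus independent fair coins given the magnitudes. Reveal them in decreasing order of magnitude, breaking ties by index. Starting from 1, multiply by $2/(1+q)$ for each positive sign and by $2q/(1+q)$ for each negative sign. This defines a nonnegative martingale, and by (1) it reaches at least $e^{c_q|\hat S|}$. Here $c_q>0$, because it is $1+q$ times the divergence of a coin with bias $1/(1+q)$ from a fair coin.

Ville's inequality gives $Q[c_q|\hat S|\ge x]\le e^{-x}$, whence $\mathbb E_Q[e^{c_q|\hat S|/2}]\le2$. The variational formula for the divergence then yields $(c_q/2)\,\mathbb E|\hat S|\le\mathbb E[\mathcal D]+\log2$. □

*Proof of Proposition 4.* The genetic data have the same joint law with $\Gamma'$ as with $\Gamma$. Given $\Gamma'$ and the pairing, the $2p$ columns of $[\mathbf X,\tilde{\mathbf X}]$ are therefore independent, and each column has the same law as its copy. Thus, the law of $(\mathbf X,\tilde{\mathbf X})$ is invariant under swapping any set of columns with their copies. The conditional law of $\mathbf Y$ involves only the non-null blocks of $\mathbf X$. Swaps of null blocks consequently preserve the joint law, and the filter controls the FDR.

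In the sequential model, the joint probability of the paths $Z^k$ and haplotypes $h^k$ is

$$2^{-p}\prod_{k=2}^{2n}\mathbb P[Z^k]\prod_{j=1}^p\Big((1-\mu_{k-1})\,\mathbb 1\big[h^k_j=h_j^{Z^k_j}\big]+\frac{\mu_{k-1}}2\Big).$$

Each factor involves only one path. Given the haplotypes, the paths are therefore independent HMM posteriors. The transition matrix of $Z^k$ is a multiple of the identity plus a matrix of rank one, so forward-backward sampling costs $O(pk)$, as in *KnockoffZoom*.[1] Summing over $k$ gives $O(pn^2)$. The remaining steps cost $O(pn)$. □

*Proof of Lemma 2.* By the preceding proof, the two columns are distributed as two SNPs of the model separated by recombination parameter $r=\rho d$. Let $D_m$ be the empirical covariance of their alleles among the first $m$ haplotypes.

We first reduce the problem to haplotypes. In both models, the pairing can be taken to be uniformly random. Expanding the genotypes gives $\hat\Sigma(z,z')=2D_{2n}+R$, where $R$ collects the products between the two haplotypes of each subject. Given the haplotypes, $R$ has mean $-2D_{2n}/(2n-1)$, and transposing two haplotypes changes it by at most $8/n$. Azuma's inequality for a random permutation gives $\mathbb P[|R|\ge x]\le Ce^{-cnx^2}$. The same argument applies when $z=z'$. It thus suffices to prove (i) for $D_{2n}$.

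If the four two-SNP haplotypes have frequencies $f_{00},f_{01},f_{10},f_{11}$, the variance of the first allele minus the absolute covariance is

$$(f_{10}+f_{11})(f_{00}+f_{01})-|f_{00}f_{11}-f_{01}f_{10}|\ge f_{00}f_{10}+f_{01}f_{11}.$$

For (ii), it therefore suffices that all four frequencies have a positive limit inferior, almost surely.

*The coalescent.* Let $D$ be the covariance of the two alleles under $\Pi$, let $p_1,p_2$ be their frequencies, and set $\nu=1+\theta+r/2$. The generator in (C2) gives $\mathcal LD=-\nu D$ and

$$\mathcal Le^{tD}=e^{tD}\Big(-\nu tD+\frac{t^2}2\mathrm{Var}_\Pi\big[(x_1-p_1)(x_2-p_2)\big]\Big).$$

The variance is at most $1/4$, so stationarity implies $\nu t\,\mathbb E[De^{tD}]\le(t^2/8)\,\mathbb E[e^{tD}]$. Integrating gives $\mathbb E[e^{tD}]\le e^{t^2/(16\nu)}$ for all real $t$. Hence $\mathbb P[|D|\ge x]\le2e^{-4\nu x^2}$. Hoeffding's inequality for the sample frequencies, given $\Pi$, completes (i).

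Next, for any number of SNPs, apply (C2) to $f=\epsilon(1-e^{-\Pi(x)/\epsilon})$. As $\epsilon\to0$, the function $\mathcal Lf$ converges boundedly to $\Delta_x\mathbb 1[\Pi(x)=0]$, so this limit has mean zero. On the event $\Pi(x)=0$, we have $\Delta_x\ge(\theta/4)\sum_{x'\sim x}\Pi(x')$. Almost surely, then, a haplotype with zero frequency has only neighbors with zero frequency. Since the hypercube is connected, $\Pi$ has full support. The law of large numbers gives (ii).

*The sequential model.* Let $(x_k,y_k)$ be the alleles of haplotype $k$, with running means $\bar x_k,\bar y_k$. Given the first $k$ pairs, the next has covariance $(1-\mu_k)^2e^{-r/k}D_k$. Its means differ from $\bar x_k,\bar y_k$ by at most $\mu_k$. Therefore,

$$(k+1)D_{k+1}=kD_k+\frac k{k+1}(x_{k+1}-\bar x_k)(y_{k+1}-\bar y_k)=(1+\alpha_k)kD_k+\xi_{k+1}+\delta_k .$$

Here $\alpha_k=(1-\mu_k)^2e^{-r/k}/(k+1)$, the $\xi_k$ are martingale differences bounded by 2, and $|\delta_k|\le\mu_k^2$. Since $D_1=0$,

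$$D_m=\sum_{k<m}\omega_k(\xi_{k+1}+\delta_k),\qquad\omega_k=\frac1m\prod_{i=k+1}^{m-1}(1+\alpha_i).$$

Let $t=\min(m,r)$. We may assume $t\ge1$, as (i) is otherwise trivial. Because $\alpha_i\le1/r$, the factors with $i\le t$ have product at most $e$. Because $\alpha_i\le1/(i+1)$, the others have product at most $2m/\max(k,t)$. Thus $\omega_k\le2e/\max(k,t)$, and both $\sum_k\omega_k^2$ and $\sum_k\omega_k|\delta_k|$ are $O(1/t)$. Azuma's inequality gives (i).

For (ii), let $N_k$ count one two-SNP type among the first $k$ haplotypes, and set $c_0=r+2\theta$. For $k\ge2c_0$, the next haplotype has this type with conditional probability at least

$$\frac{N_k}k\Big(1-\frac{c_0}k\Big)\ge\frac{N_k}{k+2c_0}.$$

Once the type is present, its count therefore dominates that of one color in a Pólya urn, whose limiting frequency is positive. Each type at Hamming distance one is then produced with conditional probability of order at least $1/k$. It eventually appears, by the conditional Borel–Cantelli lemma. Iterating covers all four types. □

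*Proof of Proposition 5.* Multiply all covariances with $Y$ by $\sqrt s/b$, which does not affect the filter. For a column $z$ at position $j$, write this rescaled covariance as

$$\sum_{k\in S:\,|k-j|\le w}\mathrm{sign}(\beta_k)\,\hat\Sigma(z,X_k)+e_z. \tag{S6}$$

We first show that $\max_z|e_z|\to0$ in probability. Given the columns, the noise contributes a centered Gaussian variable with variance at most $s/(b^2n)=o(1/\log p)$. This is uniformly negligible.

It remains to control the distant causal SNPs. By Lemma 2(i) and a union bound, with probability tending to one,

$$\hat\Sigma(z,X_k)^2\le C'\log p\,\Big(\frac1n+\frac1{|k-j|}\Big)$$

for all columns $z$ and all $k\ne j$, where $C'$ is a constant. The sum $\sum_{k\in S:\,|k-j|>w}w/|k-j|$ has terms in $[0,1]$ and mean $O(ws\log p/p)=O(1)$. Chernoff's bound holds for sampling without replacement,[21] so this sum exceeds $3\log p$ with probability $O(p^{-3})$. With probability tending to one, all columns consequently satisfy

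$$\sum_{k\in S:\,|k-j|>w}\hat\Sigma(z,X_k)^2\le C'\Big(\frac{s\log p}n+\frac{3\log^2p}w\Big)=o\Big(\frac1{\log p}\Big).$$

The signs of $\beta$ are independent of these quantities. Hoeffding's inequality and a union bound over the $2p$ columns prove the claim.

Fix $\eta>0$. Call $k\in S$ *good* if no other member of $S$ lies within distance $2w$, and if

$$\hat\Sigma(X_k,X_k)\ge|\hat\Sigma(z,X_k)|+\eta$$

for every other column $z$ within distance $w$. Let $s'$ be the number of members of $S$ that are not good. We claim that

$$\lim_{\eta\downarrow0}\limsup_{p\to\infty}\mathbb E[s'/s]=0. \tag{S7}$$

The first requirement fails with probability $O(ws/p)=o(1)$. For the second, fix $\epsilon>0$. By Lemma 2(ii), there is $x>0$ such that $\hat\Sigma(X_k,X_k)\le2x$ with asymptotic probability at most $\epsilon$. By Lemma 2(i), the probability that $|\hat\Sigma(z,X_k)|\ge x$ for some column at a distance in $(d_0,w]$ is at most

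$$4C\sum_{d>d_0}e^{-cdx^2}+4Cwe^{-cnx^2}.$$

This is at most $\epsilon+o(1)$ for a large fixed $d_0$. Lemma 2(ii) handles the at most $4d_0+1$ remaining columns, with total asymptotic failure probability at most $\epsilon$ once $\eta\le x$ is small enough. These bounds are uniform in $k$, which proves (S7).

Finally, work on the event $\max_z|e_z|<\eta/3$. By (S6), a good SNP $k$ has a strictly larger absolute covariance with $Y$ than every other column within distance $w$, including its own knockoff. Hence $W_k\ge2\eta/3$, and the other statistics in that window vanish. At positions farther than $w$ from $S$, we have $|W_j|<\eta/3$. By (S2), nonzero statistics are more than $w$ apart, so at most two lie within distance $w$ of any remaining causal SNP.

At the threshold $\eta/2$, there are thus at least $s-s'$ positive statistics and at most $2s'$ negative ones. If $s'\le qs/6$, then $1+2s'\le q(s-s')$, because $s\ge2/q$. In that case, (1) holds and every good SNP is reported. By (S7) and Markov's inequality, $|\hat S\cap S|/s\to1$ in probability. □
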